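# A Sharp Dimension Threshold for Shadow-Variable Regression in a Gaussian Linear Model with Dependent Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the shadow variable approach to missing outcomes needs subjects to go missing independently. We let the observed outcomes be chosen by an arbitrary rule that sees the whole sample except the shadow variable. We work in a Gaussian linear model with bounded parameters and a shadow coefficient bounded away from zero. The regression of the shadow variable on the other $p$ covariates is unknown and need not be sparse. At least $n$ outcomes, a fixed fraction of the sample, are observed. We show that the minimax error for one coefficient is $\min\{1,n^{-1/2}e^{\Theta(n/(n-p))}\}$, up to a constant factor, when $p<n$, and is of order one when $p\ge n$. Two least squares fits achieve the upper bound. The lower bound holds even if all other outcome coefficients are known, so sparsity of the outcome model does not extend the feasible dimension. In contrast, under independent missingness and with isotropic covariates, a bounded number of nonzero coefficients can be estimated consistently whenever $p\log p=o(n^2)$, which is optimal up to the logarithm.

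## 1. Introduction

Which outcomes of a study get recorded is often decided by comparing subjects with one another. A clinic with limited capacity follows up its most severe patients, and a survey closes a stratum once its quota is filled. The general definition of a missingness mechanism (Rubin, 1976) covers such decisions, since it lets the whole response pattern depend on the whole data matrix.

When missingness depends on the outcome itself, a standard remedy is a shadow variable: a covariate that predicts the outcome but does not enter the mechanism (Wang et al., 2014; Zhao & Shao, 2015; Miao & Tchetgen Tchetgen, 2016; Zhao & Ma, 2019). This literature assumes independent subjects. Within it, Zhao (2020) removes the mechanism from a linear model by a pairwise conditional likelihood (Liang & Qin, 2000), at the price of modeling the shadow variable given the other covariates. That paper adds a sparsity penalty with high-dimensional applications in mind, and proves an oracle property for fixed dimension. Zhao et al. (2018) treat growing dimension under a different, separable mechanism.

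In this paper, we start from the observation that the cancellation in Zhao (2020) does not use independence of the response indicators. It survives if an adversary reads everything except the shadow variable and then chooses which outcomes to reveal. We ask what this further flexibility costs.

In the Gaussian model of Section 2, with a fixed response fraction and no sparsity in the covariate model, the answer is a sharp threshold at the number $n$ of complete cases. The root-$n$ rate is attainable exactly when $p/n$ stays below one. Consistency is lost within a window of order $n/\log n$ below $p=n$. Both statements hold whether the outcome model has one nonzero coefficient or $p$ of them.

The threshold arises only when dependence is combined with an unknown covariate model. For isotropic covariates and a bounded number of nonzero outcome coefficients, the number of complete cases needed for a small fixed accuracy is as follows.

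| Missingness | Regression of the shadow variable | Complete cases needed |
|---|---|---|
| dependent | known | $O(\log p)$ |
| independent | unknown | between orders $\sqrt p$ and $\sqrt{p\log p}$ |
| dependent | unknown | $p+\Theta(p/\log p)$ |

Two other lines of work are close to ours. Ma et al. (2024) and Verchand et al. (2026) study statistical limits under nonignorable missingness, with independent observations and no shadow variable. In robust statistics, adaptive adversaries are known to be stronger than oblivious ones for Gaussian mean testing (Canonne et al., 2023), and for support size estimation under deletion, where the gap is quadratic (Blanc & Valiant, 2024). The existence of such gaps is therefore not new. Our contribution is the exact location of the threshold for regression with a shadow variable, together with the rate on approach to it. The main tool is a coupling of two Gaussian vectors whose difference nearly solves more random linear equations than it has coordinates.

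## 2. Methodology

Let $(Y_i,U_i,Z_i)$, $i=1,\dots,N$, be independent copies of

$$
Y=\alpha+\beta^{\mathrm T}U+\gamma Z+\epsilon,\qquad Z=\eta^{\mathrm T}U+\xi, \tag{1}
$$

where $U\sim N(0,\Sigma)$ is $p$-dimensional, $\epsilon\sim N(0,\sigma^2)$, $\xi\sim N(0,\tau^2)$, and the three are independent. Fix $K\ge2$. We assume throughout that

- $|\alpha|$, $\|\beta\|_2$ and $\|\eta\|_2$ are at most $K$;
- $|\gamma|$, $\sigma$, $\tau$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$;
- $\beta$ has at most $k$ nonzero entries, where $1\le k\le p$.

No sparsity is imposed on $\eta$. We observe $(U_i,Z_i,R_i,R_iY_i)$, where $R_i=1$ indicates a recorded outcome. Bold letters such as $\mathbf Y$ collect a variable over all subjects.

Fix $\pi\in(0,1)$ and put $n=\lceil\pi N\rceil$. We compare two classes of mechanisms.

**(I) Independent.** The subjects are i.i.d., $\mathrm{pr}(R=1\mid Y,U,Z)=s(Y,U)$ for an unknown function $s$, and $\mathrm{pr}(R=1)\ge\pi$.

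**(D) Dependent.** $\mathbf R$ is independent of $\mathbf Z$ given $(\mathbf Y,\mathbf U)$, and $\sum_iR_i\ge n$.

Class (I) is the assumption of Zhao (2020) with a lower bound on the response rate. Class (D) contains every rule that selects at least $n$ subjects without looking at $\mathbf Z$.

Define

$$
\kappa=\frac{\gamma\tau^2}{\gamma^2\tau^2+\sigma^2},\qquad \rho=1-\kappa\gamma,\qquad \nu^2=\rho\tau^2,\qquad w=\rho\eta-\kappa\beta .
$$

Rearranging (1) gives the reverse regression

$$
Z=-\kappa\alpha+\kappa Y+w^{\mathrm T}U+H,\qquad H=\rho\xi-\kappa\epsilon\sim N(0,\nu^2). \tag{2}
$$

**Lemma 1.** *$\mathbf R$ is independent of $\mathbf Z$ given $(\mathbf Y,\mathbf U)$ if and only if $\mathbf H$ is independent of $(\mathbf Y,\mathbf U,\mathbf R)$.*

Indeed, $H$ is uncorrelated with $\gamma\xi+\epsilon$, so $\mathbf H$ is independent of $(\mathbf Y,\mathbf U)$. Given $(\mathbf Y,\mathbf U)$, the vector $\mathbf Z$ is a translate of $\mathbf H$, and the equivalence follows.

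Thus, in either class, the $Z_i$ are conditionally independent given $(\mathbf Y,\mathbf U,\mathbf R)$, with densities $p(z\mid Y_i,U_i)$. Conditioning further on an unordered pair $\{Z_i,Z_j\}$ gives exactly the pairwise factor of Zhao (2020). That factor contains the weight

$$
W_{ij}=\exp\{-(Z_i-Z_j)\eta^{\mathrm T}(U_i-U_j)/\tau^2\},
$$

so the nuisance $\eta$ remains. Its role is visible in the identity

$$
\beta_j=\frac{(\nu^2/\tau^2)\,\eta_j-w_j}{\kappa}. \tag{3}
$$

Although $\beta$ is sparse, neither $\eta$ nor $w$ need be.

We measure difficulty by the minimax error for one coefficient:

$$
\mathcal E=\inf\Big\{r>0:\ \text{some estimator satisfies }\sup\mathrm{pr}\big(|\widehat\beta_1-\beta_1|>r\big)\le\tfrac14\Big\}.
$$

The supremum runs over all pairs of a parameter value and a mechanism. We write $\mathcal E_D$ and $\mathcal E_I$ for the two classes. Positive constants $c,C$ depend only on $(\pi,K)$ and may change from line to line.

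## 3. Computation

Our first estimator, for $p\le n-3$, consists of two least squares fits.

1. Regress $Z$ on $U$ using all subjects, obtaining $\widehat\eta$ and the residual variance $\widehat\tau^2$.
2. Regress $Z$ on $(1,Y,U)$ using the complete cases, obtaining $\widehat\kappa$, $\widehat w$ and the residual variance $\widehat\nu^2$.

Substitute these into (3) and truncate each coordinate to $[-K,K]$. Call the result $\widehat\beta$. Reversing the regression in this way is classical (Brown, 1990; Little, 1994).

Our second estimator exploits sparsity and is meant for $\Sigma=I_p$. Let $D=(1,Y,Z,U^{\mathrm T})^{\mathrm T}$, let $1_Z$ be the unit vector in the position of $Z$, and put

$$
\psi=(\kappa/\rho)\,(-\alpha,1,-\gamma,-\beta^{\mathrm T})^{\mathrm T}.
$$

Then $\xi-D^{\mathrm T}\psi=H/\rho$, so Lemma 1 gives

$$
\mathrm E\{D(\xi-D^{\mathrm T}\psi)\mid Y,U,R\}=\tau^21_Z .
$$

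This is a score matching equation (Hyvärinen, 2005) for $Z$ given $(Y,U)$.

If $\eta$ is unknown, let $\mathcal I$ be the first half of the sample, and let $\widetilde\eta$ be the average of $U_iZ_i$ over the second half. If $\eta$ is known, let $\mathcal I$ be the whole sample and $\widetilde\eta=\eta$. Writing $\mathbb P$ for the average over $\mathcal I$, set

$$
\widehat\Gamma=\mathbb P(RDD^{\mathrm T}),\qquad \widehat g=\mathbb P\big[\{RD-(\mathbb PR)Z1_Z\}(Z-\widetilde\eta^{\mathrm T}U)\big].
$$

Following Candès & Tao (2007), solve the linear program

$$
\widehat\psi\in\arg\min\{\|v\|_1:\ \|\widehat\Gamma v-\widehat g\|_\infty\le\lambda\},
$$

and put $\widehat\beta_\lambda=-\widehat\psi_U/\widehat\psi_Y$. The pilot $\widetilde\eta$ is unbiased but need not be consistent. Cross-products of this kind are also what allows $\sqrt p$ samples to suffice in Kong & Valiant (2018).

## 4. Asymptotic Theory

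We first treat dependent missingness and then the two comparison problems. Proofs are in the Appendix.

**Theorem 1.** *Assume (D) and $p\le n-3$. For every $j$ and every $t\ge1$,*

$$
\mathrm{pr}\Big\{|\widehat\beta_j-\beta_j|>C\sqrt{t/n}\;e^{Cn/(n-p)}\Big\}\le Ce^{-t}.
$$

No sparsity is used here. If $p/n$ is bounded away from one, a union bound shows that thresholding $\widehat\beta$ at a large multiple of $\sqrt{\log n/n}$ gives Euclidean error $O_p(\sqrt{k\log n/n})$. It also recovers the support with probability tending to one when the nonzero coefficients exceed twice the threshold.

Our main result is that no procedure does substantially better. We read $n/(n-p)_+$ as $\infty$ when $p\ge n$.

**Theorem 2.** *For all sufficiently large $N$ and all $p$ and $k$,*

$$
c\min\big\{1,\;n^{-1/2}e^{cn/(n-p)_+}\big\}\le\mathcal E_D\le C\min\big\{1,\;n^{-1/2}e^{Cn/(n-p)_+}\big\}.
$$

*The lower bound holds even if it is known that $\Sigma=I_p$, $\alpha=0$, $\gamma=\sigma=\tau=1$ and $\beta_2=\cdots=\beta_p=0$.*

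In particular, $\mathcal E_D=O(n^{-1/2})$ if and only if $\limsup p/n<1$. Moreover, $\mathcal E_D\to0$ when $p\le n-Cn/\log n$, while $\mathcal E_D\ge c$ when $p\ge n-cn/\log n$. We do not determine the best constant in the exponent.

The exponential factor comes from the exponentially many subsets available to the mechanism. On some of them, the first covariate is almost a linear combination of the others. This collinearity alone would not defeat a sparse estimator, because the combination is dense. The proof shows that the mechanism can also absorb that dense combination into $\eta$, without leaving a trace in the covariates of any of the $N$ subjects.

**Theorem 3.** *Let $\Sigma=I_p$ and $L=\log(pN)$, and let $C_0$ be a sufficiently large constant. Suppose that either*

*(a) (I) holds and $\lambda=C_0\{L(1/N+p/N^2)\}^{1/2}$; or*

*(b) (D) holds, $\eta$ is known, and $\lambda=C_0(L/N)^{1/2}$.*

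*If $\sqrt k\,\lambda\le c$, then $\|\widehat\beta_\lambda-\beta\|_2\le C\sqrt k\,\lambda$ with probability tending to one, uniformly over parameters and mechanisms. On the other hand, when $\eta$ is unknown, $\mathcal E_I\ge c$ for $p\ge CN^2$ and large $N$.*

For example, take $p=2N$ and $k=1$. The error is $O_p(\sqrt{\log N/N})$ if the missingness is independent or if $\eta$ is known. If neither holds, no estimator is uniformly consistent. That knowledge of the law of fully observed covariates can be indispensable in a missing data problem echoes Robins & Ritov (1997).

## 5. Variance Estimation

Resampling and perturbation methods that weight subjects independently are justified under (I), and that justification does not carry over to (D). However, by Lemma 1 the complete-case fit is an ordinary normal linear model given $(\mathbf Y,\mathbf U,\mathbf R)$. The all-subject fit is one given $\mathbf U$. The classical standard errors of each fit therefore remain valid.

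For $p\le n-3$, form the usual $t$ intervals for $\kappa$, $w_j$ and $\eta_j$, and the usual chi-square intervals for $\nu^2$ and $\tau^2$, each at level $1-a/5$. Each has exact coverage. By the union bound, the image of their product under (3), taken over $\kappa\ne0$, covers $\beta_j$ with probability at least $1-a$. This holds in finite samples under every mechanism in (D).

The proof of Theorem 1 shows that this set has diameter $O_p(n^{-1/2})$ when $p/n$ is bounded away from one. When $p\ge n-cn/\log n$, no interval with uniform coverage $0.9$ can have length tending uniformly to zero in probability, since its midpoint would contradict Theorem 2.

## Appendix: Proofs

We use Bernstein's inequality, symmetrization and contraction in their standard forms (Vershynin, 2018). We also use the following bound (Davidson & Szarek, 2001): for $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$. We write "w.h.p." for probability tending to one and TV for total variation distance.

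### A.1. Proof of Theorem 1

Put $d=n-p$. Because of the truncation, we may assume that $\sqrt{t/n}\,e^{Cn/d}$ is below a small constant. In particular $t\le d$, since $n/d\le e^{n/d}$.

Fix a set $S$ of $n$ subjects and one of the $p+1$ nonconstant columns of the design $(1,Y,U)$. On $S$, the squared distance of this column from the span of the others is distributed as $v\chi^2_{d-1}$. Here $v$ is the conditional variance of that variable given the others. We have $v\ge c$, since the covariance of $(Y,U)$ has eigenvalues bounded below.

Apply $\mathrm{pr}(\chi^2_f\le fx)\le(ex)^{f/2}$ with $f=d-1$ and $x=e^{-1-6N/f}$. Take a union bound over at most $2^N$ sets and $N$ columns. With probability at least $1-e^{-N}$, all these squared distances are at least

$$
cf e^{-6N/f}\ge c\,n\,e^{-Cn/d}.
$$

Such distances only increase when rows are added or other columns are removed. The bound therefore applies to both fits, whatever the mechanism.

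By Lemma 1, $\widehat\kappa-\kappa$ and $\widehat w_j-w_j$ are centered normal given $(\mathbf Y,\mathbf U,\mathbf R)$. On the above event, their standard deviations are at most $Cn^{-1/2}e^{Cn/d}$. The same holds for $\widehat\eta_j-\eta_j$ given $\mathbf U$.

The ratios $\widehat\nu^2/\nu^2$ and $\widehat\tau^2/\tau^2$ are, conditionally, normalized chi-square variables with at least $d-2$ degrees of freedom. They are within $C\sqrt{t/d}$ of one with probability at least $1-Ce^{-t}$.

Since $|\kappa|$ and $\tau$ are bounded below, the map (3) is Lipschitz on a fixed neighborhood of the true values. The result follows. ∎

### A.2. Two coupling lemmas

The next lemma is proved by a second moment argument, in the spirit of those for Gaussian vector balancing (Turner et al., 2020). The additional difficulty is that both vectors must remain exactly uniform given the equations.

**Lemma 2.** *There is an absolute integer $M$ with the following property. Let $\ell^{2/3}\le h\le\ell/10$ be integers. For $i\le M\ell$, let $\Delta_i\in[-1/4,1/4]$ be fixed and let the $g_i\sim N(0,I_\ell)$ be independent. There are random unit vectors $\theta,\theta'$, each uniform on the sphere and independent of $(g_i)$, such that*

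$$
|g_i^{\mathrm T}(\theta'-\theta)-\Delta_i|\le e^{-\ell/h}\quad\text{for at least }\ell+h\text{ indices } i,
$$

*with probability tending to one as $\ell\to\infty$, uniformly in $h$ and $(\Delta_i)$.*

*Proof.* Put $J=M\ell$, $q=(\ell+2h)/J\le2/M$ and $\varepsilon=e^{-\ell/h}$. Let $\phi$ be the standard normal density. The constants $C,C_1,C_2$ in this proof are absolute and do not depend on $M$.

*Step 1: weights.* The function

$$
\mu_i(t,t')=(2\varepsilon)^{-1}\mathbb 1\{|t|\le\tfrac12,\ |t'-t-\Delta_i|\le\varepsilon\}
$$

is a probability density on $[-1,1]^2$. Both of its marginal densities are at most one.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projection of $L^2[-1,1]$ onto polynomials of degree at most two, acting on the first and second argument respectively. Its kernel is bounded by $9/2$. Hence

$$
\bar\mu_i=(\Pi_1+\Pi_2-\Pi_1\Pi_2)\mu_i
$$

is bounded by $30$. Extend $\mu_i$ and $\bar\mu_i$ by zero outside the square.

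Put $\mathcal D_i=\mu_i-\bar\mu_i=(I-\Pi_1)(I-\Pi_2)\mu_i$. In either argument, with the other fixed, $\mathcal D_i$ has $L^1$ norm at most $C$ and is orthogonal to polynomials of degree at most two.

Define

$$
f_i^1(t,t')=\frac{q\mu_i(t,t')}{\phi(t)\phi(t')},\qquad f_i^0(t,t')=1-\frac{q\bar\mu_i(t,t')}{\phi(t)\phi(t')}.
$$

Then $|f_i^0-1|\le Cq$, so $f_i^0\ge0$ for large $M$. At independent standard normal arguments, $f_i^1$ and $f_i^0$ have means $q$ and $1-q$.

Let $Q$ be the law of a uniformly random orthonormal pair $(\theta,\theta')$. Evaluating the weights at $(g_i^{\mathrm T}\theta,g_i^{\mathrm T}\theta')$, set

$$
F(\theta,\theta')=\sum_{S:\ \ell+h\le|S|\le\ell+3h}\ \prod_{i\in S}f_i^1\prod_{i\notin S}f_i^0,
$$

where $S$ ranges over subsets of $\{1,\dots,J\}$. If $F>0$, the pair satisfies at least $\ell+h$ of the required inequalities. By Chebyshev's inequality,

$$
\mathrm EF=\mathrm{pr}\{|\mathrm{Bin}(J,q)-(\ell+2h)|\le h\}\ge1-2\ell/h^2\to1. \tag{4}
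$$

*Step 2: second moment.* Let $F_1(\theta)$ and $F_2(\theta')$ be the conditional $Q$-averages of $F$ given $\theta$ and given $\theta'$, with the $g_i$ held fixed. We show that $\mathrm EF_1^2\le1+o(1)$. The same argument applies to $F_2$.

Given $\theta$, draw $\theta'$ and $\theta''$ independently and uniformly from the unit sphere of $\theta^\perp$. Put $x=\theta'^{\mathrm T}\theta''$ and $u=\sqrt{1-x^2}$. The density of $x$ is at most $\sqrt\ell\,u^{\ell-4}$, and

$$
\mathrm EF_1^2=\mathrm E\Psi(x),\qquad \Psi(x)=\mathrm E_g\{F(\theta,\theta')F(\theta,\theta'')\}.
$$

For one row, let $(t,t',t'')$ be its inner products with the three vectors. These are standard normal, $t$ is independent of the other two, and $t',t''$ have correlation $x$.

Let $\mathcal K_x$ be the density of $(t',t'')$ divided by $\phi(t')\phi(t'')$. On $[-1,1]^2$,

$$
\mathcal K_x\le C/u,\qquad \mathcal K_x=1+xt't''+\tfrac12x^2(t'^2-1)(t''^2-1)+O(|x|^3/u).
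$$

The expansion is Taylor's formula for $|x|\le1/2$, and follows from the first bound otherwise.

With $f_i=f_i^0+f_i^1$, the orthogonality of $\mathcal D_i$ gives

$$
\begin{aligned}
\mathrm E\{f_i(t,t')f_i(t,t'')\}&=1+q^2\iiint\frac{\mathcal D_i(t,t')\mathcal D_i(t,t'')}{\phi(t)}\,\mathcal K_x(t',t'')\,dt\,dt'\,dt''\\
&\le1+Cq^2|x|^3/u .
\end{aligned}
$$

Since $F\le\prod_if_i$ and $qJ\le2\ell$, we obtain $\Psi(x)\le\exp(C_1q\ell|x|^3/u)$ for some $C_1\ge1$. Put $u_0=4C_1q$, which is less than one for large $M$.

On $\{u\ge u_0\}$ we have $\Psi\le e^{\ell|x|^3/4}$. This region contributes at most

$$
1+\int_{-1}^1\sqrt\ell\,e^{-(\ell-4)x^2/2}\,\frac{\ell|x|^3}{4}\,e^{\ell x^2/4}\,dx=1+O(\ell^{-1/2}).
$$

On $\{u<u_0\}$ we use the restriction on $|S|$. Put $\bar u=\max(u,\varepsilon)$. The bounds $\mathcal K_x\le C/u$ and $f_i^1\le Cq/\varepsilon$ give

$$
\mathrm E\{f_i^1(t,t')f_i^1(t,t'')\}\le Cq^2/\bar u .
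$$

The three products involving $f_i^0$ have total expectation at most $1+Cq$. Two sets in the definition of $F$ share at most $\ell+3h$ elements. Hence, for any $z\in(0,1]$,

$$
\Psi(x)\le z^{-\ell-3h}\big(1+Cq+Czq^2/\bar u\big)^J .
$$

Take $z=\min(1,\bar u/u_0)$. Then $zq/\bar u\le1/4$, so the second factor is at most $e^{C_2\ell}$. Also $z\ge u/u_0$ and $z\ge\varepsilon$, so for $h\ge4$,

$$
z^{-\ell-3h}\le(u_0/u)^{\ell-4}\varepsilon^{-4h}=(u_0/u)^{\ell-4}e^{4\ell}.
$$

This region therefore contributes at most $2\sqrt\ell\,e^{(C_2+4)\ell}u_0^{\ell-4}$. That tends to zero once $M$ is large enough to make $u_0\le e^{-C_2-5}$.

Together with (4), this proves that $F_1\to1$ and $F_2\to1$ in mean square.

*Step 3: exact marginals.* Given $(g_i)$, consider the measure

$$
\frac{F(\theta,\theta')}{\max\{1,F_1(\theta)\}\max\{1,F_2(\theta')\}}\,dQ .
$$

Both of its marginals are dominated by the uniform law. Its mass is at least

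$$
\int F\,dQ-\int(F_1-1)_+\,dQ-\int(F_2-1)_+\,dQ,
$$

whose expectation tends to one. Add the product of the two marginal deficits, divided by their common mass when that mass is positive. The result has exactly uniform marginals for every $(g_i)$, and it gives expected mass tending to one to $\{F>0\}$. ∎

Lemma 2 needs many more available equations than unknowns. The next lemma removes this restriction by first solving most of the equations exactly.

**Lemma 3.** *There are $b>0$ and $c_0\in(0,1/2)$, depending only on $\pi$, with the following property. Let $m=n-d$ with $n^{3/4}\le d\le c_0n$. Let $B\in\mathbb R^N$ and $G\in\mathbb R^{N\times m}$ have independent standard normal entries. There are random vectors $\omega,\omega'$, each distributed as $N(0,2I_m/m)$ and independent of $(B,G)$, and a random set $S$ of $n$ rows, such that w.h.p.*

$$
\|G_S(\omega'-\omega)-bB_S\|_\infty\le e^{-c_0n/d}.
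$$

*Proof.* Let $a>0$ be a small constant depending on $\pi$, and set $b=a^2$ and $c_0=a/4$. Write $g_i$ for the rows of $G$. If one of the high-probability events below fails, we complete the construction with identical Gaussian vectors of the required law and an arbitrary $S$.

*Step 1: exact equations.* Let $G_1$ consist of the first $n_1=\lfloor(1-4a)m\rfloor$ rows. W.h.p. its least singular value is at least $a\sqrt m$. Its pseudoinverse then satisfies $a^2G_1^+(G_1^+)^{\mathrm T}\preceq I_m/m$.

Independently for each $i\le n_1$, maximal coupling gives $V_i$ and $V_i'$, each standard normal given $(B,G)$, with

$$
\mathrm{pr}(V_i'\ne V_i+aB_i\mid B,G)\le a|B_i|.
$$

Given $(B,G)$, draw independently $\omega_0\sim N\{0,I_m/m-a^2G_1^+(G_1^+)^{\mathrm T}\}$, and set

$$
\omega_1=\omega_0+aG_1^+V,\qquad \omega_1'=\omega_0+aG_1^+V',\qquad x=\omega_1'-\omega_1 .
$$

Both $\omega_1$ and $\omega_1'$ are $N(0,I_m/m)$ given $(B,G)$. Hence $\|x\|_2\le3$ w.h.p.

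We have $G_1x=a(V'-V)$. By the law of large numbers, w.h.p. at least $(1-6a)m$ rows satisfy $g_i^{\mathrm T}x=bB_i$.

Put $\ell=\lceil6am\rceil$ and retain a set $S_1$ of $m-1-\ell$ such rows. Choose an $\ell$-dimensional subspace $\mathcal L$ orthogonal to $x$ and to the retained rows. So far only the first $n_1$ rows have been used.

*Step 2: approximate equations.* Independently draw $r>0$ with $mr^2\sim\chi^2_\ell$. W.h.p. $\sqrt a\le r\le1$. For $i>n_1$, put

$$
\Delta_i=(bB_i-g_i^{\mathrm T}x)/r .
$$

Given Step 1 and $r$, these are i.i.d. centered normal with variance at most $10/a$. Because $x\perp\mathcal L$, they are independent of the projections of the $g_i$ onto $\mathcal L$.

Each $\Delta_i$ lies in $[-1/4,1/4]$ with probability at least an absolute constant times $\sqrt a$. There are at least $(1-\pi)N-1$ unused rows, whereas $M\ell\le M(6aN+1)$. For small enough $a$, w.h.p. at least $M\ell$ of the $\Delta_i$ therefore lie in $[-1/4,1/4]$.

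Apply Lemma 2 in $\mathcal L$ to $M\ell$ of these rows, with $h=d+1$. Its conditions on $h$ hold for large $n$. W.h.p. we obtain unit vectors $\theta,\theta'\in\mathcal L$ and a set $S_2$ of $\ell+h$ rows on which

$$
\big|g_i^{\mathrm T}\{x+r(\theta'-\theta)\}-bB_i\big|\le re^{-\ell/h}\le e^{-c_0n/d}.
$$

On $S_1$ the left side is zero, and $|S_1|+|S_2|=n$. Put $S=S_1\cup S_2$.

Finally, draw independently a centered Gaussian vector $\omega_\perp$ on $\mathcal L^\perp$ with variance $1/m$ in each direction. Given $(B,G)$ and Step 1, both $\omega_\perp+r\theta$ and $\omega_\perp+r\theta'$ are $N(0,I_m/m)$. The vectors

$$
\omega=\omega_1+\omega_\perp+r\theta,\qquad \omega'=\omega_1'+\omega_\perp+r\theta'
$$

have the required properties. ∎

### A.3. Proof of Theorem 2

The upper bound follows from Theorem 1 and from the estimator that is identically zero.

For the lower bound, work in the stated submodel and put $d=\max\{n-p+1,\lceil n^{3/4}\rceil\}$.

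If $d>c_0n$, the claimed bound has order $n^{-1/2}$. Take $\eta=0$ and reveal the first $n$ outcomes. The laws with $\beta_1=0$ and $\beta_1=\delta$ have Kullback–Leibler divergence $n\delta^2/2$, and the two-point method gives the bound.

Now suppose $d\le c_0n$ and put $m=n-d\le p-1$. Let $B$ be the first column of $\mathbf U$ and $G$ the next $m$ columns. Let $\eta$ equal a vector $\zeta$ on these $m$ coordinates and zero elsewhere. We give $\zeta$ the prior $N(0,I_m/m)$, under which $\|\eta\|_2\le2$ w.h.p.

Here $H=(\xi-\epsilon)/2$. Put $A=(\xi+\epsilon)/2$. Then $\mathbf A$ and $\mathbf H$ are independent $N(0,I_N/2)$ vectors, and

$$
\mathbf Z=G\zeta+\mathbf A+\mathbf H,\qquad \mathbf Y=\beta_1B+G\zeta+2\mathbf A. \tag{5}
$$

*Construction.* Take $(\omega,\omega',S)$ from Lemma 3, and put

$$
v=\min\big\{\sqrt\pi/13,\ \tfrac14n^{-1/2}e^{c_0n/d}\big\},\qquad \delta=vb .
$$

W.h.p. $\|G\|_{\mathrm{op}}\le3\sqrt N$. Since $m\ge\pi N/2$, we then have $2v^2(1+4\|G\|_{\mathrm{op}}^2/m)\le1$. Consequently

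$$
\begin{pmatrix}I_m/m&0\\0&I_N/4\end{pmatrix}-\frac{2v^2}{m}\begin{pmatrix}I_m\\-G\end{pmatrix}\begin{pmatrix}I_m\\-G\end{pmatrix}^{\mathrm T}
$$

is positive semidefinite.

Given $\mathbf U$, draw $(\zeta_0,\mathbf A_0)$ from the centered normal law with this covariance, independently of $(\omega,\omega',S)$. Draw $\mathbf A_1\sim N(0,I_N/4)$ and $\mathbf H\sim N(0,I_N/2)$ independently of everything else. Define two hypotheses:

$$
\begin{aligned}
\mathcal H_0:&\quad\beta_1=0,&&\zeta=\zeta_0+v\omega,&&\mathbf A=\mathbf A_0-vG\omega+\mathbf A_1;\\
\mathcal H_1:&\quad\beta_1=\delta,&&\zeta=\zeta_0+v\omega',&&\mathbf A=\mathbf A_0-vG\omega'+\mathbf A_1 .
\end{aligned}
$$

Under both, reveal exactly the outcomes in $S$. On the event $\|G\|_{\mathrm{op}}>3\sqrt N$, instead draw $\zeta$ and $\mathbf A$ independently from their prescribed laws and reveal a fixed set of $n$ outcomes.

*Both hypotheses belong to the model.* Under each, $\zeta$, $\mathbf A$, $\mathbf H$ and $\mathbf U$ are independent with their prescribed laws. So, given $\zeta$, the full data follow (1). Moreover, $\mathbf H$ is independent of $(\zeta,\mathbf Y,\mathbf U,S)$. By Lemma 1, for almost every $\zeta$, the conditional law of $S$ given $(\zeta,\mathbf Y,\mathbf U)$ is a mechanism in (D). Each hypothesis is thus a mixture of admissible distributions, up to prior mass $o(1)$.

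*The hypotheses are close.* By (5), the vector $\mathbf Z$ is the same under both. The revealed outcomes differ by

$$
\mathbf Y_S^{(1)}-\mathbf Y_S^{(0)}=-v\{G_S(\omega'-\omega)-bB_S\}.
$$

By Lemma 3 and the choice of $v$, this has Euclidean norm at most $1/4$ w.h.p.

Condition on everything except $(\mathbf A_1,\mathbf H)$. Under both hypotheses $(\mathbf Z,\mathbf Y_S)$ is then Gaussian, with a common covariance, and the conditional covariance of $\mathbf Y_S$ given $\mathbf Z$ is $(2/3)I_n$. The conditional TV is therefore at most the norm of the difference above. Hence the laws of the observed data are within $1/4+o(1)$ in TV.

It follows that every estimator has error at least $\delta/2$ with probability at least $3/8-o(1)$ under some admissible distribution. Thus $\mathcal E_D\ge\delta/2$ for large $N$.

If $d=\lceil n^{3/4}\rceil$, then $\delta$ is a positive constant for large $N$. Otherwise $d=n-p+1\le2(n-p)$. In both cases $\delta/2$ is at least the claimed bound. ∎

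### A.4. Proof of Theorem 3

*Feasibility of $\psi$.* The condition $\sqrt k\,\lambda\le c$ makes $kL/N$ as small as we need. We have

$$
\begin{aligned}
\widehat g-\widehat\Gamma\psi={}&\mathbb P\{R(DH/\rho-\tau^21_Z)\}-(\mathbb PR)\,\mathbb P(Z\xi-\tau^2)\,1_Z\\
&-\mathbb P\big[\{RD-(\mathbb PR)Z1_Z\}U^{\mathrm T}\big](\widetilde\eta-\eta).
\end{aligned} \tag{6}
$$

By (2), $D=\bar D+H1_Z$, where $\bar D$ is a function of $(Y,U)$. W.h.p. every coordinate of $D$ and $\bar D$ has empirical second moment at most $C$.

The first term of (6) equals $\rho^{-1}\mathbb P\{R\bar DH+R(H^2-\nu^2)1_Z\}$. Condition on $(\mathbf Y,\mathbf U,\mathbf R)$ and use Lemma 1. Gaussian and chi-square tail bounds show that its maximum norm is at most $C\sqrt{L/N}$ w.h.p. Bernstein's inequality gives the same bound for the second term.

In case (b) the third term is zero. In case (a), its $j$th coordinate is $a_j^{\mathrm T}(\widetilde\eta-\eta)$, where $a_j$ depends only on the first half of the sample. W.h.p.

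$$
\max_j\|a_j\|_2\le C\|\mathbf U\|_{\mathrm{op}}/\sqrt N\le C\big(1+\sqrt{p/N}\big).
$$

Under (I), the two halves are independent. Given the first half, $a_j^{\mathrm T}(\widetilde\eta-\eta)$ is an average of centered i.i.d. variables with subexponential norm at most $C\|a_j\|_2$. Bernstein's inequality and a union bound show that the third term is at most $C(1+\sqrt{p/N})\sqrt{L/N}$ in every coordinate, w.h.p.

Thus $\|\widehat g-\widehat\Gamma\psi\|_\infty\le\lambda$ w.h.p. when $C_0$ is large.

*Curvature.* We use the small-ball method (Mendelson, 2015). Let

$$
\mathcal V=\{v:\|v\|_2=1,\ \|v\|_1\le2\sqrt{k+3}\}.
$$

For a unit vector $v$, the variable $D^{\mathrm T}v$ is normal, possibly degenerate, with second moment at least $c$. Hence $\mathrm{pr}(|D^{\mathrm T}v|\le2t)\le Ct$ for small $t$.

The function $\Lambda(x)=\min\{1,(2-|x|/t)_+\}$ is $1/t$-Lipschitz. Symmetrization, contraction and the bounded differences inequality give

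$$
\sup_{v\in\mathcal V}\mathbb P\Lambda(D^{\mathrm T}v)\le Ct+\frac Ct\sqrt{kL/N}+o_p(1).
$$

Choosing $t$ small, and then $kL/N$ small, makes this at most $\pi/4$ w.h.p. In both cases $\mathbb PR\ge\pi/2$ w.h.p. So, for every $v\in\mathcal V$, a fraction at least $\pi/4$ of $\mathcal I$ has $R=1$ and $|D^{\mathrm T}v|>t$. It follows that $v^{\mathrm T}\widehat\Gamma v\ge\pi t^2/4$ on $\mathcal V$.

*Error bound.* Put $v=\widehat\psi-\psi$. Since $\psi$ is feasible and has at most $k+3$ nonzero entries, $\|v\|_1\le2\sqrt{k+3}\,\|v\|_2$. Therefore

$$
c\|v\|_2^2\le v^{\mathrm T}\widehat\Gamma v\le2\lambda\|v\|_1\le C\sqrt k\,\lambda\|v\|_2 .
$$

Since $|\psi_Y|\ge c$ and $\|\beta\|_2\le K$, the bound for $\widehat\beta_\lambda$ follows.

*Lower bound under (I).* Use the submodel (5), now with $m=p-1$ and $\zeta\sim N(0,I_m/m)$. Write $T=\eta^{\mathrm T}U$, and let $B$ denote the first covariate of a subject. Let $\varphi$ be the density of $N\{0,\mathrm{diag}(1,1/2)\}$, and put $\Delta=\delta B(1,-1)$.

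Compare $\beta_1=0$ and $\beta_1=\delta$ under the respective mechanisms

$$
s_0=\min\Big\{1,\frac{\varphi\{(T,A)+\Delta\}}{\varphi(T,A)}\Big\},\qquad s_1=\min\Big\{1,\frac{\varphi\{(T,A)-\Delta\}}{\varphi(T,A)}\Big\}.
$$

Given the parameters, these are functions of $(Y,U)$, because $A=(Y-\beta_1B-T)/2$. The response rates are at least $1-C\delta$ when $\|\zeta\|_2=1$, and they are continuous in $\|\zeta\|_2$. For a small constant $\delta$, both mechanisms therefore belong to (I) with prior probability tending to one.

Suppose first that $\mathbf T$ were standard normal and independent of $\mathbf U$. Given $U$, the subdensity of $(T,A)$ on $\{R=1\}$ under $s_1$ is the translate by $\Delta$ of that under $s_0$. This translation leaves $Z=T+A+H$ unchanged. It changes $T+2A$ by $-\delta B$, which cancels the change in $\beta_1B$. The laws of $(Y,U,Z)$ on $\{R=1\}$ thus agree. The laws of $(U,Z)$ also agree, so by subtraction they agree on $\{R=0\}$. The observed data would then have the same law under both hypotheses.

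In fact $\mathbf T$ given $\mathbf U$ is $N(0,GG^{\mathrm T}/m)$. By Pinsker's inequality, its TV from $N(0,I_N)$ is at most $C\|GG^{\mathrm T}/m-I_N\|_F$, whose expectation is at most $CN/\sqrt p$. Under each hypothesis, the observed data are generated from $(\mathbf U,\mathbf T)$ by a fixed Markov kernel. The two mixtures are therefore within $CN/\sqrt p$ in TV. For $p\ge CN^2$ with $C$ large, this is at most $1/4$, and $\mathcal E_I\ge\delta/2$ follows as in Section A.3. ∎
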